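# Additive Quantized Representations at Infinite Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

Additive models over residual quantization (RQ) codes resolve $b^\ell$ cells with $\ell b$ local models, and their error decreases with depth to a floor. We ask what this floor is. If the local models have degree $p$, infinite depth represents every polynomial of degree $p+1$ and no other smooth function. For high-dimensional Gaussian contexts, approximating higher degrees requires an *inefficient* quantizer. At high resolution, a codebook within a factor $\Lambda$ of Shannon's distortion explains at most a fraction $(1-1/\Lambda)^k$ of a typical interaction of degree $k\ge p+2$, and this is attained. The floor can vanish at twice Shannon's rate and at no lower rate. Sequential k-means with many centroids is nearly efficient, so on these interactions no additive bandit policy, at any depth, asymptotically beats a coin toss.

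## 1 Introduction

Tavory et al. (2026) build contextual bandits on a frozen RQ codebook. Each level quantizes the residual left by the previous one, and the score of an arm is a sum of one small model per level. Their TS-RQ uses a constant for each centroid. Their LinTS-RQ and SGD-LinTS-RQ use an affine function of the residual.

Under two contraction assumptions, they bound the approximation error of the constant readout at depth $\ell$ by $\delta_\infty+O(\rho^\ell)$. The floor $\delta_\infty$ is left unevaluated, although it determines what any amount of data and depth can achieve. Standard lower bounds for linear models count features, so they say nothing about it.

We ask which rewards an infinitely deep additive model can express, and whether a better quantizer lets it express more. In high dimension, a better quantizer lowers the limit on what can be expressed.

**Our approach.** All levels after the $m$-th see the context only through the $m$-th residual. Two contexts with the same residual therefore receive the same contribution from all of these levels. An efficient quantizer leaves a residual that says little about the codeword, so two such contexts are nearly orthogonal. Only the first $m$ levels can tell them apart, and these have too few parameters to fit interactions.

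**Contributions.**

1. *Exact representation.* For every convergent codebook and every everywhere-positive context density, depth adds exactly one polynomial degree (Theorem 3.1).
2. *The price of interactions.* We bound the explained variance at infinite depth by the gap to Shannon's distortion (Theorem 3.2). A matching construction gives a sharp high-resolution law and a sharp threshold at twice Shannon's rate (Theorem 3.3 and Corollary 3.1).
3. *Sequential k-means.* With many centroids, the best regret rate of an additive policy jumps from $0$ at degree $p+1$ to $1/2$ at degree $p+2$. A dimension-free floor already holds with 16 centroids (Theorem 3.4).

## 2 Method

**Setting.** A *codebook* is an infinite sequence of levels, each a set of at most $b$ distinct centroids $c^{(i)}_j\in\mathbb R^d$. A context $X$, assumed to have a density, is encoded by
$$R_0=X,\qquad z_i=\arg\min_j|R_{i-1}-c^{(i)}_j|,\qquad R_i=R_{i-1}-c^{(i)}_{z_i}.$$
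Write $\mathrm{MSE}_i=\mathbb E|R_i|^2$. In *sequential k-means*, level $i$ minimizes $\mathrm{MSE}_i$ given the earlier levels.

Let $\mathcal P_p$ be the polynomials of degree at most $p$, and assume $\mathbb E|X|^{2p+2}<\infty$. The additive spaces are
$$A_\ell=\Big\{\sum_{i\le\ell}g_{i,z_i}(R_{i-1}):g_{i,j}\in\mathcal P_p\Big\},\qquad A_\infty=\overline{\textstyle\bigcup_\ell A_\ell}\subseteq L^2 .$$
TS-RQ has $p=0$, and the two linear variants have $p=1$. Let $\Pi$ be the orthogonal projection onto $A_\infty$. The floor of a reward function $f$ is $\delta_\infty(f)=\|f-\Pi f\|$.

**Interactions.** For $X\sim N(0,I_d)$, let $\mathcal H_k$ be the homogeneous harmonic polynomials of degree $k$. Take an orthonormal basis $Y_1,\dots,Y_N$, where $N\sim d^k/k!$. The *explained fraction* is
$$F_k=\frac1N\sum_{j=1}^N\|\Pi Y_j\|^2 .$$
Since $\mathcal H_k$ is irreducible under orthogonal maps, Schur's lemma gives $F_k=\mathbb E_O\|\Pi(f\circ O)\|^2$ for every unit $f\in\mathcal H_k$ and Haar-distributed $O$. Thus $1-F_k$ is the mean squared floor of $x_1x_2\cdots x_k$ in a random frame.

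**Additive policies.** Consider i.i.d. contexts and two arms $\pm1$, with reward $1$ for the arm $\operatorname{sign}f(x)$ and $0$ for the other. An *additive policy* plays the sign of some $s\in\bigcup_\ell A_\ell$, with ties sent to a fixed arm. Let $\mathcal E(f)$ be the infimum of the error probabilities of these policies.

An algorithm that picks an additive policy before each context arrives has expected regret at least $T\mathcal E(f)$ over $T$ rounds, even if it knows $f$. This covers all three variants of Tavory et al., including damping and shadow promotion, because their parameters can be sampled before the context is seen.

The *regret floor* is $\mathcal E_k=\mathbb E\,\mathcal E(f)$, where $f=N^{-1/2}\sum_j\xi_jY_j$ and $\xi\sim N(0,I_N)$. Constant policies show that $\mathcal E_k\le1/2$.

## 3 Analysis

We first treat exact representation, then approximation by arbitrary codebooks, and finally codebooks trained by k-means.

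### 3.1 Exact representation

**Theorem 3.1 (One extra degree).** *Let $X$ have a positive density on $\mathbb R^d$, and suppose $\mathbb E|R_\ell|^{2p+2}\to0$. Then $\mathcal P_{p+1}\subseteq A_\infty$. Conversely, if $f\in A_\infty$ is $C^{p+1}$ and its derivatives of order $p+1$ are Lipschitz, then $f\in\mathcal P_{p+1}$.*

The proof is in Appendix A. Sequential k-means satisfies the convergence hypothesis for every $b\ge2$ (Lemma E.1). So its TS-RQ class contains all linear functions in the limit, and its LinTS-RQ class contains all quadratics. A nonconstant logistic reward has a positive floor in both classes, for every convergent codebook.

### 3.2 Efficiency and the floor

From here on, $X\sim N(0,I_d)$ and $d\to\infty$ with $p$ and $k$ fixed. There is one codebook for each $d$, with $2\le b\le d$. The depth is infinite before the limit in $d$ is taken.

The first $m$ levels use $(m\log b)/d$ nats per coordinate. Shannon's lower bound on distortion per coordinate at this rate is $b^{-2m/d}$.

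**Definition 3.1 (Operating point).** Let $0<D^*\le D<1$. A sequence of codebooks *operates at* $(D^*,D)$ if, for some depths $m=m(d)$,
$$b^{-2m/d}\to D^*\qquad\text{and}\qquad \mathbb E\big(|R_m|^2/d-D\big)_+\to0 .$$
Nothing is assumed about the levels after $m$.

**Theorem 3.2 (Efficiency bound).** *Let $k\ge p+2$, and let the codebooks operate at $(D^*,D)$.*

*(a) We have*
$$\limsup F_k\le\big(1-D^*/D+4\sqrt D\big)^k .$$

*(b) With $\Gamma(D^*,D)=\big(\sqrt{D^*/D}-\sqrt D\big)_+^2$,*
$$\limsup F_k\le1-\Gamma(D^*,D),\qquad \liminf\mathcal E_k\ge\frac{\Gamma(D^*,D)}{4\pi}.$$
*For (b), the distortion condition may be weakened to $\limsup\mathrm{MSE}_m/d\le D$.*

**Theorem 3.3 (Attainment).** *For every $\Lambda>1$ and integer $J\ge1$, there are codebooks operating at $(\Lambda^{-J-1},\Lambda^{-J})$ such that, for all $p\ge0$ and $k\ge1$,*
$$\liminf F_k\ge(1-1/\Lambda)^k .$$
*If $J=1$, then $F_k\to1$ and $\mathcal E_k\to0$. Each of these codebooks has $\mathrm{MSE}_\ell\to0$ as $\ell\to\infty$.*

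Theorem 3.2 is proved in Appendices B and C, and Theorem 3.3 in Appendix D. The construction spends its excess rate on emptying one coordinate of the residual. It then writes the early codes into that coordinate, where later levels can read them. Comparing the two theorems gives the following.

**Corollary 3.1 (Sharp laws).** *Let $k\ge p+2$, and let $\bar F_k(D^*,D)$ be the supremum of $\limsup F_k$ over sequences operating at $(D^*,D)$.*

1. *For every $\Lambda>1$, $\ \bar F_k(D/\Lambda,D)\to(1-1/\Lambda)^k$ as $D\to0$ along the powers of $1/\Lambda$.*
2. *For every $D\in(0,1)$, $\ \bar F_k(D^2,D)=1$, while $\bar F_k(D^*,D)<1$ whenever $D^*>D^2$.*

For example, within a factor two of Shannon's distortion at high resolution, TS-RQ explains at most a quarter of a typical pairwise interaction. The condition $D^*>D^2$ says that the rate $\frac12\log(1/D^*)$ is less than twice the rate–distortion function $\frac12\log(1/D)$.

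### 3.3 Sequential k-means

Let $\mu_b$ be the expected maximum of $b$ independent standard normals, and set
$$\kappa_b=\frac b{b-1}\cdot\frac{\mu_b^2}{2\log b},\qquad \Gamma_b=\sup_{0<u<1}\Gamma\big(u,\,1-\kappa_b(1-u)\big).$$

**Theorem 3.4 (The k-means floor).** *Let the codebooks be any sequential k-means solutions.*

*(a) If $1\le k\le p+1$, then $F_k=1$ and $\mathcal E_k=0$.*

*(b) If $k\ge p+2$ and $b\to\infty$, however slowly, then $F_k\to0$ and $\mathcal E_k\to1/2$.*

*(c) If $k\ge p+2$ and $b$ is fixed, then $\limsup F_k\le1-\Gamma_b$ and $\liminf\mathcal E_k\ge\Gamma_b/(4\pi)$. Here $\Gamma_{16}>0$, and $1-\Gamma_b=O\big((\log\log b/\log b)^{1/3}\big)$.*

**Corollary 3.2 (Equivalence with polynomial regression).** *For sequential k-means with $b\to\infty$, let $f_w(x)=\psi(\langle w,x\rangle)$ with $w$ uniform on the unit sphere. Suppose $\psi\in L^2(N(0,1))$ has orthonormal Hermite coefficients $\hat\psi_k$. Let $\Pi_{p+1}$ be the projection onto $\mathcal P_{p+1}$. Then*
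$$\mathbb E_w\|\Pi f_w-\Pi_{p+1}f_w\|^2\to0,\qquad \mathbb E_w\,\delta_\infty(f_w)^2\to\sum_{k\ge p+2}\hat\psi_k^2 .$$

The proofs are in Appendix E.

A nondecreasing output link does not avoid the regret floor. Whenever the scores rank the arms wrongly, one predicted reward is off by at least $1/2$. The clipped misspecification $\Delta_\ell$ of Tavory et al. is therefore at least $\mathcal E(f)/2$ at every depth.

## 4 Related Work

**Additive RQ models.** The spaces $A_\ell$ and the floor come from Tavory et al. (2026). Our results evaluate the term that their depth-rate bound leaves open. For RQ item identifiers, Wang et al. (2026) observe that the best reconstruction need not give the best downstream results. Hou et al. (2026) study limits of autoregressive decoding, a different readout.

**Dimension lower bounds.** Feature counting gives lower bounds for linear methods (Barron, 1993; see Hsu, 2025). The closest result to Corollary 3.2 is the polynomial barrier of Ghorbani et al. (2021) for random-feature and neural-tangent models. Their barrier rises as features are added. Applied to RQ, counting stops working at depth of order $d^{k-p}/b$. We use it only for the first $m$ levels, and our barrier persists with infinitely many features. Theorem 3.3 shows that such a statement needs a hypothesis on the quantizer.

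**Sums over iterated maps.** The telescoping in Theorem 3.1 is akin to the sawtooth expansion of $x^2$ used by Yarotsky (2017). He, Li and Xu (2022) show that this expansion is special to quadratics. See also Huang and Zhang (2026) on rigidity under composition. Theorem 3.1 allows a different Voronoi map at every level, in any dimension and degree.

**Rate–distortion theory.** It is classical that equality in Shannon's lower bound requires an error independent of the reconstruction (Berger, 1971). Greedy random codebooks approach the Gaussian limit (Venkataramanan, Sarkar and Tatikonda, 2014; No and Weissman, 2016), and Lemma E.2 adapts that calculation to k-means. The storage coordinate in Theorem 3.3 plays the role of the history tape of Bennett (1973).

## 5 Conclusion

Depth gives an additive RQ model one extra polynomial degree. Going further requires a residual that remembers the earlier codes, and for Gaussian contexts this memory is paid for in excess rate. Near-optimal reconstruction leaves no rate for it.

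## 6 Limitations

The quantitative results are asymptotic and concern isotropic Gaussian contexts. They average over the orientation of the reward, so they do not cover codebooks trained with labels. We analyze exact population k-means and run no experiments. For $b=16$ the guarantee is weak: we verify only $\Gamma_{16}>10^{-4}$. We do not know whether k-means has $F_k\to0$ for fixed $b$ and $k\ge p+2$.

## A Exact Representation

**Notation.** For a depth $m$, write $z=(z_1,\dots,z_m)$, $c_z=\sum_{i\le m}c^{(i)}_{z_i}$ and $R=R_m=X-c_z$. Let $C_z$ be the open set of contexts that receive the code $z$ without ties. These sets cover $\mathbb R^d$ up to a null set.

Every term from a level after $m$ is a function of $R$. The sum of a closed subspace and a finite-dimensional one is closed, so
$$A_\infty\subseteq A_m+L^2(R),\qquad \dim A_m\le n:=mb\binom{d+p}{p},\tag{1}$$
where $L^2(R)$ denotes the square-integrable functions of $R$.

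**Proof of Theorem 3.1.**

*Inclusion.* If $f\in\mathcal P_{p+1}$, then $r\mapsto f(r)-f(r-c)$ lies in $\mathcal P_p$ for every $c$. Hence
$$f(X)-f(R_\ell)=\sum_{i\le\ell}\big(f(R_{i-1})-f(R_{i-1}-c^{(i)}_{z_i})\big)\in A_\ell .$$
Constants lie in $A_1$, and $f(R_\ell)\to f(0)$ in $L^2$. Thus $f\in A_\infty$.

*The open sets $C_z-c_z$ cover all of $\mathbb R^d$.* Given $u$, choose a centroid $c$ of level $m$ that maximizes $\langle u,c\rangle$. For any other centroid $c'$ of that level,
$$|u+c-c'|^2-|u|^2=2\langle u,c-c'\rangle+|c-c'|^2>0 .$$
So level $m$ maps $u+c$ to $u$ without a tie. Repeat this for levels $m-1,\dots,1$.

*Converse.* Let $g$ be a partial derivative of $f$ of order $p+1$, with Lipschitz constant $L$. By (1), $f=a+h(R)$ almost everywhere, where $a$ is a polynomial of degree at most $p$ on each $C_z$.

On the open set $(C_z-c_z)\cap(C_{z'}-c_{z'})$, the function $f(c_z+u)-f(c_{z'}+u)$ therefore agrees almost everywhere with an element of $\mathcal P_p$. By continuity it agrees everywhere on that set. Differentiating gives $g(c_z+u)=g(c_{z'}+u)$.

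Consequently, $\tilde g(u)=g(c_z+u)$ for $u\in C_z-c_z$ defines a function on all of $\mathbb R^d$. It is locally $L$-Lipschitz, hence globally $L$-Lipschitz. For an independent context $\bar X$ with residual $\bar R_m$,
$$|g(X)-g(\bar X)|\le L|R_m-\bar R_m| .$$
Letting $m\to\infty$ shows that $g$ is constant. So $f\in\mathcal P_{p+1}$. ∎

## B Reduction to Two Contexts with the Same Residual

**Harmonic facts.** Put $Y=N^{-1/2}(Y_1,\dots,Y_N)$ and $\beta(x)=|x|^k/(\mathbb E|X|^{2k})^{1/2}$. The addition theorem and Laplace's integral (Atkinson and Han, 2012, Chapter 2) state that
$$\langle Y(x),Y(x')\rangle=\beta(x)\beta(x')\,Q_k\Big(\frac{\langle x,x'\rangle}{|x||x'|}\Big),\qquad Q_k(t)=\mathbb E\big(t+\mathrm i\sqrt{1-t^2}\,\zeta\big)^k,\tag{2}$$
where $\zeta$ is one coordinate of a uniform point of $S^{d-2}$. Thus $|Q_k|\le1$, and $Q_k(t)\to t^k$ uniformly on $[-1,1]$.

Also $\beta(X)\to1$ in $L^2$. For $f=\langle\xi,Y\rangle$, the value $f(X)$ is conditionally normal with variance $\beta(X)^2$, so
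$$\mathbb P(|f(X)|\le\varepsilon)\le\varepsilon+o(1).\tag{3}$$

**Replicas.** Draw $R$, and then draw contexts independently from the law of $X$ given $R$. We call them *replicas*. Each is marginally standard Gaussian. For two replicas, let $q=\langle X,X'\rangle/(|X||X'|)$.

**Lemma B.1.** *Let $k\ge p+2$ and $mb=o(d^2)$. Then:*

1. *$F_k\le\mathbb Eq^k+o(1)$.*
2. *$\mathcal E_k\ge(1-\mathbb Eq^2)/(4\pi)-o(1)$.*
3. *If $q\to0$ in probability, then $\mathcal E_k\to1/2$.*

The condition on $m$ holds whenever $b^{-2m/d}\to D^*>0$, because then $mb=O(db/\log b)=O(d^2/\log d)$.

**Proof.** The hypotheses give $n/N\to0$.

*Explained variance.* The orthogonal complement of $L^2(R)$ inside $A_m+L^2(R)$ has dimension at most $n$. By (1), Bessel's inequality and (2),
$$F_k\le\mathbb E\big|\mathbb E[Y(X)\mid R]\big|^2+\frac nN=\mathbb E\langle Y(X),Y(X')\rangle+o(1)=\mathbb Eq^k+o(1).$$

*Removing the deep levels from a policy.* Fix $M\ge2$ and $\varepsilon\in(0,1)$, and take replicas $X_1,\dots,X_M$. For $a\in A_m$, define
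$$\mathcal S_a=\{\sigma\in\{\pm1\}^M:\ \sigma_i\ge\sigma_j\text{ whenever }a(X_i)\ge a(X_j)\}.$$
This set has at most $M+1$ elements. Every additive score has the form $a+h(R)$, and $h(R)$ is the same for all replicas. So the actions of the policy on the replicas form an element of $\mathcal S_a$.

Let $\lambda(t)=\min\{1,(-t)_+/\varepsilon\}$, which is at most $\mathbf 1\{t<0\}$. Then
$$\mathcal E(f)\ge\inf_{a\in A_m}G(a,\xi),\qquad G(a,\xi):=\mathbb E\min_{\sigma\in\mathcal S_a}\frac1M\sum_{j=1}^M\lambda\big(\sigma_jf(X_j)\big),$$
where the expectation is over the replicas.

*Making $a$ independent of the reward.* We use three standard facts.

- The nonnegativity sets of an $n$-dimensional function space have VC dimension at most $n$ (Dudley, 1978).
- Under any probability measure, such a class has an $\eta$-net for symmetric difference of size at most $e(n+1)(2e/\eta)^n$ (Haussler, 1995).
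- If $G_1,\dots,G_K$ are $L$-Lipschitz functions of a standard Gaussian vector, then $\mathbb E\min_iG_i\ge\min_i\mathbb EG_i-L\sqrt{2\log K}$ (Boucheron et al., 2013, Chapters 2 and 5).

Apply the first two to the sets $\{(x,x'):a(x)\ge a(x')\}$, under the law of two replicas, with $\eta=\varepsilon/M^2$. Each $a$ has a net element $a'$ with $\mathbb P(\mathcal S_a\ne\mathcal S_{a'})\le\varepsilon$. Hence $|G(a,\xi)-G(a',\xi)|\le\varepsilon$ for all $\xi$.

Since $\mathbb E\langle v,Y(X)\rangle^2=|v|^2/N$, each $G(a,\cdot)$ is Lipschitz with constant $1/(\varepsilon\sqrt N)$. The third fact gives
$$\mathcal E_k\ge\inf_a\mathbb E_\xi G(a,\xi)-\varepsilon-O_{M,\varepsilon}\big(\sqrt{n/N}\big).$$
By (3), replacing $\lambda$ by the zero–one loss costs at most $\varepsilon+o(1)$. As $\varepsilon$ is arbitrary, with $y_j=\operatorname{sign}f(X_j)$ we obtain
$$\mathcal E_k\ge\inf_{a\in A_m}\mathbb E\min_{\sigma\in\mathcal S_a}\frac{\#\{j:\sigma_j\ne y_j\}}M-o(1).\tag{4}$$
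The expectation now includes $\xi$, and $\mathcal S_a$ does not depend on $\xi$.

*Two replicas.* For $M=2$, the set $\mathcal S_a$ omits at least one of $(+,-)$ and $(-,+)$. Given the replicas, $f(X_1)$ and $f(X_2)$ are jointly normal with correlation $Q_k(q)$. The omitted pattern therefore equals $y$ with probability $\arccos(Q_k(q))/(2\pi)$, and the loss is then at least $1/2$. Part 2 follows from $\arccos t\ge1-t$ and $q^k\le q^2$.

*Many replicas.* If $q\to0$, the conditional correlation matrix of $(f(X_j))_{j\le M}$ tends to the identity in probability. So the conditional law of $y$ tends to the uniform law on $\{\pm1\}^M$. For uniform $y$, Hoeffding's maximal inequality gives
$$\mathbb E\max_{\sigma\in\mathcal S_a}\langle\sigma,y\rangle\le\sqrt{2M\log(M+1)} .$$
By (4), $\liminf\mathcal E_k\ge\frac12-\sqrt{\log(M+1)/(2M)}$. Let $M\to\infty$. ∎

## C Proof of the Efficiency Bound

Theorem 3.2 follows from Lemma B.1 and the two lemmas below.

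**Notation.** Let $\varphi$ be the standard Gaussian density, and let $v(s)=(2\pi es)^{d/2}$. A ball of radius $\sqrt{sd}$ has volume at most $v(s)$. Put $t=d^{3/4}$ and
$$\mathcal T=\{x:\varphi(x)\le e^t/v(1)\}=\{x:|x|^2\ge d-2t\},$$
so that $\mathbb P(X\in\mathcal T)\to1$.

Given $X$, let $\tilde X$ be a fresh Gaussian draw conditioned on having the same code $z$. Then $\tilde X$ is marginally standard Gaussian, and $\tilde R=\tilde X-c_z$ has the law of $R$.

**Lemma C.1.** *At an operating point $(D^*,D)$, we have $|q|\le1-D^*/D+4\sqrt D+o_{\mathbb P}(1)$.*

**Proof.** Choose $D_d\to D$ with $\mathbb P(|R|^2>D_dd)\to0$. Let $\varrho$ be the density of $R$, and let $\pi_z$ be the probability of the code $z$.

*A density bound.* Call $(z,r)$ *good* if
$$c_z+r\in\mathcal T,\qquad \varrho(r)\ge e^{-t}/v(D_d),\qquad \pi_z\ge e^{-t}b^{-m}.$$
For $(z,R)$, the second condition fails with probability at most $\mathbb P(|R|^2>D_dd)+e^{-t}$. The third fails with probability at most $e^{-t}$. Hence the event $\mathcal G$ that $(z,R)$ is good and $\tilde X\in\mathcal T$ has probability tending to one.

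Given $R=r$, the density of $\tilde X$ at $x\in C_z$ is $\mathbb P(z\mid r)\varphi(x)/\pi_z$. For good pairs,
$$\mathbb P(z\mid r)\le\varphi(c_z+r)/\varrho(r)\le e^{2t}D_d^{d/2}.$$
The conditional density of $\tilde X$, restricted to $\mathcal G$, is therefore at most
$$\frac{e^{4t}b^mD_d^{d/2}}{v(1)}=\frac1{v(s_d)},\qquad s_d:=\frac{e^{-8t/d}\,b^{-2m/d}}{D_d}\to\frac{D^*}D .$$

*Rearrangement.* Let $B$ be the centered ball of radius $\sqrt{s_dd}$, and let $V,V'$ be independent and uniform on $B$. Suppose $0\le\rho_1,\rho_2\le1/\operatorname{vol}B$, and that each has integral at most one. Then for every $a>0$,
$$\iint\rho_1(x)\rho_2(x')\mathbf 1\{|x-x'|\le a\}\,dx\,dx'\le\mathbb P(|V-V'|\le a).\tag{5}$$
Indeed, by Riesz's inequality the left side does not decrease when $\rho_1,\rho_2$ are replaced by their symmetric decreasing rearrangements. Convolutions of symmetric decreasing functions are symmetric decreasing. The bathtub principle therefore lets us replace each $\rho_i$ in turn by $\mathbf 1_B/\operatorname{vol}B$ (Lieb and Loss, 2001, Theorems 3.7 and 1.14).

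Resample the replicas $X,X'$ independently to obtain $\tilde X,\tilde X'$. Conditionally on $R$, apply (5) to their restricted densities, and again after reflecting one density. Since $|V-V'|^2/d\to2D^*/D$ in probability,
$$|\tilde X\pm\tilde X'|^2/d\ge2D^*/D-o_{\mathbb P}(1).$$
All four contexts have squared norm $(1+o_{\mathbb P}(1))d$. Hence
$$|\langle\tilde X,\tilde X'\rangle|/d\le1-D^*/D+o_{\mathbb P}(1).$$

*Returning to the replicas.* We have $|X-\tilde X|=|R-\tilde R|\le(2\sqrt D+o_{\mathbb P}(1))\sqrt d$, and likewise for $X'$. So $\langle X,X'\rangle$ and $\langle\tilde X,\tilde X'\rangle$ differ by at most $(4\sqrt D+o_{\mathbb P}(1))d$. ∎

**Lemma C.2.** *If $b^{-2m/d}\to D^*$ and $\limsup\mathrm{MSE}_m/d\le D$, then $\limsup\mathbb Eq^2\le1-\Gamma(D^*,D)$.*

**Proof.** *Information in the residual.* Given $z$, the residual is a translate of $X$. Its conditional differential entropy is thus $h(R\mid z)=h(X)-H(z)$. Also $H(z)\le m\log b$, and Gaussians maximize entropy for a given second moment. Hence
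$$I(z;R)=h(R)-h(X)+H(z)\le\frac d2\log\frac D{D^*}+o(d).\tag{6}$$

*An estimate of the context.* Let $U=X/|X|$ and $\Sigma=\mathbb E[UU^\top\mid R]$. Let $w=w(R)$ be a measurable choice of top unit eigenvector of $\Sigma$. Since $\operatorname{tr}\Sigma=1$,
$$\mathbb Eq^2=\mathbb E\operatorname{tr}\Sigma^2\le\mathbb E\lambda_{\max}(\Sigma)=\mathbb E\langle U,w\rangle^2 .$$
Let $S$ be the integer nearest to $\sqrt d\,\langle U,w\rangle$. It takes $O(\sqrt d)$ values. Using $\mathbb E(|X|-\sqrt d)^2\le2$, we get
$$\|X-Sw\|_{L^2}\le\sqrt{d(1-\mathbb Eq^2)}+2 .$$

*Shannon's bound.* Put $W=Sw-R$. The variable $\tilde X$ is independent of $(R,S)$ given $z$, so $I(\tilde X;W)\le I(z;R)+O(\log d)$. The Gaussian rate–distortion bound states that $\mathbb E|\tilde X-W|^2\ge d\,e^{-2I(\tilde X;W)/d}$. By (6), this is at least $d(D^*/D-o(1))$.

On the other hand, $\tilde X-W=\tilde R+(X-Sw)$. The triangle inequality gives
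$$\sqrt{D^*/D}\le\sqrt D+\sqrt{1-\mathbb Eq^2}+o(1).\qquad∎$$

## D The Matching Construction

We first show that later levels can extract whatever the residual retains.

**Lemma D.1 (Reading the residual).** *Fix $m$ levels, finitely many functions in $L^2(R)$, and $\eta>0$. One can append finitely many two-centroid levels so that each function is within $\eta$ of the resulting additive space, already for $p=0$.*

**Proof.** Indicators of halfspaces span a dense subspace of $L^2(R)$. Indeed, a function orthogonal to all of them defines a finite signed measure whose one-dimensional projections vanish. Its Fourier transform then vanishes too.

It therefore suffices to approximate finitely many indicators $\mathbf 1\{\langle u_i,R-a_i\rangle>0\}$ with $|u_i|=1$. Put $a_0=0$, and give level $m+i$ the centroids $a_i-a_{i-1}\pm\varepsilon u_i$. By induction, its input is $R-a_{i-1}+e$ with $|e|\le(i-1)\varepsilon$. It selects the plus sign when $\langle u_i,R-a_i+e\rangle>0$. Since $R$ has a density, this indicator converges in $L^2$ to the desired one as $\varepsilon\to0$. ∎

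**Proof of Theorem 3.3.** Let $\theta=\Lambda^{-1/2}$ and $\nu=\lfloor\sqrt{\log d}\rfloor$. By Rogers (1963), the ball of radius $\sqrt\nu$ in $\mathbb R^\nu$ can be covered by $b=\theta^{-\nu}e^{o(\nu)}$ balls of radius $\theta\sqrt\nu$. Call their centers $y_0,\dots,y_{b-1}$. Then $b\to\infty$, and $3\le b\le d$ for large $d$. By scaling, for all $s>0$ and $e\ge0$,
$$|x|\le s\sqrt\nu+e\quad\Longrightarrow\quad\min_j|x-sy_j|\le s\theta\sqrt\nu+e.\tag{7}$$

Call the last coordinate the *register*. Split the others into $M=\lfloor(d-1)/\nu\rfloor$ blocks of length $\nu$ and fewer than $\nu$ leftover coordinates. Unspecified centroid coordinates are zero.

*Clearing the register.* For $i=1,\dots,M+2$, level $i$ has as register values the midpoints of the $b$ equal subintervals of $[-b^{2-i},b^{2-i}]$. If $|X_d|\le b$, the register ends at a value $s_0$ with $|s_0|\le b^{-M-1}$. Otherwise $|s_0|\le|X_d|$.

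*First pass.* For each block $i=1,\dots,M$, add a level whose $j$-th centroid equals $y_j$ on that block and $jb^{-i}$ on the register. If the selected indices are $j_1,\dots,j_M$, the register becomes $s_0-\sum_ij_ib^{-i}$. When $|X_d|\le b$, rounding it to a multiple of $b^{-M}$ recovers every $j_i$.

Every candidate register value in this pass has magnitude at most $1+|X_d|$. So the selected centroid's distance on the block exceeds the smallest such distance by at most $1+|X_d|$. By (7), the residual of block $i$ has norm at most $\theta\sqrt\nu+e_i$, where
$$e_i=(|X_{\text{block }i}|-\sqrt\nu)_++1+|X_d|,\qquad\mathbb Ee_i^2=O(1).$$

*Further passes.* In pass $l=2,\dots,J$, add one level per block with centroids $\theta^{l-1}y_j$, leaving the register unchanged. By (7), block $i$ ends with norm at most $\theta^J\sqrt\nu+e_i$.

*Operating point.* The depth is $m=(J+1)M+2$, so $b^{-2m/d}\to\theta^{2J+2}$. Let $W$ equal $y_{j_i}$ on block $i$ and zero elsewhere. Minkowski's inequality gives
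$$|R|\le\theta^J\sqrt d+Z,\qquad|X-W|\le\theta\sqrt d+Z,\qquad\mathbb EZ^2=O(M+\nu)=o(d),$$
where $Z$ collects $(\sum_ie_i^2)^{1/2}$, the leftover coordinates and the register. The codebooks therefore operate at $(\Lambda^{-J-1},\Lambda^{-J})$.

*What the residual retains.* Decoding the register gives a function $\hat W(R)$ that equals $W$ with probability tending to one. Since $|X-W|/|X|\le\theta+o_{\mathbb P}(1)$, the cosine $\tau$ between $X$ and $\hat W$ is at least $\sqrt{1-\theta^2}-o_{\mathbb P}(1)$. If $J=1$, use $\hat W+R$ in place of $\hat W$. With probability tending to one it agrees with $X$ off the register, so $\tau\to1$. In either case, replace a zero estimate by a fixed nonzero vector.

The unit vector $Y(\hat W)/\beta(\hat W)$ is a function of $R$. Cauchy–Schwarz and (2) give
$$\mathbb E\big|\mathbb E[Y(X)\mid R]\big|^2\ge\big(\mathbb E[\beta(X)Q_k(\tau)]\big)^2\ge(1-\theta^2)^k-o(1).$$
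For $J=1$ the bound is $1-o(1)$.

*Completing the codebook.* Apply Lemma D.1 with $\eta=1/d$ to the functions $\mathbb E[Y_j\mid R]$, for all basis elements of all degrees $k\le d$. Then continue with sequential k-means, so that $\mathrm{MSE}_\ell\to0$ by Lemma E.1. Now $\delta_\infty(Y_j)\le\|Y_j-\mathbb E[Y_j\mid R]\|+1/d$, which gives the claims on $F_k$.

Finally, take scores approaching $\Pi f$ and apply Markov's inequality:
$$\mathcal E_k\le\mathbb P(|f(X)|\le\varepsilon)+(1-F_k)/\varepsilon^2.\tag{8}$$
With (3), this shows $\mathcal E_k\to0$ when $J=1$. ∎

## E Sequential k-Means Proofs

**One-level gain.** Let $\omega_j$ be at most $b$ unit vectors, and put $g=\mathbb E\max_j\langle G,\omega_j\rangle$ for $G\sim N(0,I_d)$. For a Haar-distributed orthogonal $O$,
$$\mathbb E_O\max_j\langle r,O\omega_j\rangle=\frac{|r|\,g}{\mathbb E|G|}\ge\frac{|r|\,g}{\sqrt d}.$$
Averaged over $O$, the centroids $sO\omega_j$ reduce $\mathrm{MSE}_i$ by at least $2sg\,\mathbb E|R_i|/\sqrt d-s^2$. An optimal level does at least as well. Maximizing over $s\ge0$ gives
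$$\mathrm{MSE}_i-\mathrm{MSE}_{i+1}\ge g^2(\mathbb E|R_i|)^2/d.\tag{9}$$

**Lemma E.1 (Convergence).** *Let $X$ have any density, with $\mathbb E|X|^s<\infty$ for some $s\ge2$. Sequential k-means with $b\ge2$ has $\mathbb E|R_\ell|^s\to0$.*

**Proof.** Apply (9) to two opposite unit vectors. The left sides are summable, so $\mathbb E|R_\ell|\to0$.

Optimal centroids are the conditional means of their cells (Graf and Luschgy, 2000, Section 4). Thus $\mathbb ER_i=0$ for $i\ge1$. The centroids $c_j$ of level $i+1$, with probabilities $\pi_j$, then satisfy $\sum_j\pi_jc_j=0$ and $\sum_j\pi_j|c_j|^2=\mathrm{MSE}_i-\mathrm{MSE}_{i+1}$. Therefore
$$|R_{i+1}|^2\le\sum_j\pi_j|R_i-c_j|^2=|R_i|^2+\mathrm{MSE}_i-\mathrm{MSE}_{i+1}.$$
Summing gives $|R_\ell|^2\le|R_1|^2+\mathrm{MSE}_1$, and dominated convergence applies. ∎

**Lemma E.2 (Efficiency).** *Let $X\sim N(0,I_d)$ and $b^{-2m/d}\to u\in(0,1)$. Then sequential k-means satisfies*
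$$\mathrm{MSE}_m/d\le1-\kappa_b(1-u)+o(1).$$
*If also $b\to\infty$, it operates at $(u,u)$.*

**Proof.** There are at most $b^i$ reconstructions at depth $i$. Bound the Gaussian mass of a ball around each, within the set $\mathcal T$ of Appendix C, by its volume times $e^t/v(1)$. For fixed $a\in(0,1)$ this gives
$$\mathbb P\big(|R_i|\le a\sqrt d\,b^{-i/d}\big)\le\mathbb P(X\notin\mathcal T)+e^ta^d\to0,\tag{10}$$
uniformly in $i$. Hence $(\mathbb E|R_i|)^2/d\ge(1-o(1))b^{-2i/d}$, uniformly in $i$.

In (9), take the regular simplex $\omega_j=\sqrt{b/(b-1)}\,(\mathbf e_j-\frac1b\sum_{l\le b}\mathbf e_l)$. It has $g^2=\frac b{b-1}\mu_b^2=2\kappa_b\log b$. Since $g$ is the expected maximum of $b$ standard normals, $\kappa_b\le1$. Summing (9),
$$d-\mathrm{MSE}_m\ge(1-o(1))\,2\kappa_b\log b\int_0^mb^{-2x/d}\,dx=(1-o(1))\,\kappa_b\,d\,(1-b^{-2m/d}).$$

The standard expansion $\mu_b^2=2\log b-O(\log\log b)$ gives $1-\kappa_b=O(\log\log b/\log b)$. So if $b\to\infty$, then $\mathrm{MSE}_m/d\le u+o(1)$. By (10), $\mathbb E(u-|R_m|^2/d)_+\to0$. Together these give $\mathbb E(|R_m|^2/d-u)_+\to0$. ∎

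**Proof of Theorem 3.4.** Part (a) follows from Lemma E.1, Theorem 3.1 and (8).

For $u\in(0,1)$, take $m=\lceil d\log(1/u)/(2\log b)\rceil$. Since $b\le d$, we have $b^{-2m/d}\to u$.

If $b\to\infty$, Lemmas E.2 and C.1 give $\limsup\mathbb E|q|\le4\sqrt u$ for every fixed $u$. Letting $u\to0$ slowly enough with $d$ gives depths with $mb=o(d^2)$ and $q\to0$ in probability. Lemma B.1 proves (b).

For fixed $b$, the bounds in (c) follow from Lemma E.2 and Theorem 3.2(b). The tabulated value $\mu_{16}=1.76599\ldots$ (Harter, 1961) gives $\kappa_{16}>0.599$. Taking $u=0.7$, we get $\Gamma_{16}\ge\Gamma(0.7,\,0.8203)>10^{-4}$.

For large $b$, choose $\epsilon>0$ of order $\log\log b/\log b$ with $1-\kappa_b\le\epsilon$, and take $u=\epsilon^{2/3}$. Then $1-\kappa_b(1-u)\le u+\epsilon$, so $\Gamma_b\ge\Gamma(u,u+\epsilon)=1-O(\epsilon^{1/3})$. ∎

**Proof of Corollary 3.2.** Projections are contractions, so by truncating the Hermite expansion it suffices to treat $\psi=\mathrm{He}_k$. If $k\le p+1$, both projections fix $f_w$.

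Let $k\ge p+2$, so that $\Pi_{p+1}f_w=0$. Write $x_\perp=x-\langle w,x\rangle w$. By (2), the function
$$|x|^kQ_k\Big(\frac{\langle w,x\rangle}{|x|}\Big)=\sum_{j\le k/2}(-1)^j\binom k{2j}\langle w,x\rangle^{k-2j}\,|x_\perp|^{2j}\,\mathbb E\zeta^{2j}$$
belongs to $\mathcal H_k$. The factor $|X_\perp|^{2j}\mathbb E\zeta^{2j}$ is independent of $\langle w,X\rangle$ and tends to $(2j-1)!!$ in $L^2$. So this function differs from $\mathrm{He}_k(\langle w,x\rangle)$ by $o(1)$ in $L^2$.

Averaging over $w$ and using Schur's lemma gives $\mathbb E_w\|\Pi f_w\|^2=k!\,F_k+o(1)$, which tends to zero by Theorem 3.4(b). This proves the first claim. The second follows because $\|f_w-\Pi_{p+1}f_w\|^2=\sum_{k\ge p+2}\hat\psi_k^2$. ∎
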